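# An Iterated-Logarithm Law for Multi-Bandit Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the best arm in each of $M$ bandits with $K$ arms, given a budget of $n$ pulls and a bound $H$ on the complexity. Gabillon, Ghavamzadeh, Lazaric and Bubeck bounded the maximum probability of error by $2MKn\,e^{-(n-MK)/(144H)}$, and later work reduced the constant 144 to 41. We give an algorithm whose error, for any $\varepsilon>0$, is at most
$$C_\varepsilon\Big(\log(2M)\,e^{-(1-\varepsilon)n/H}+\log(K)\,e^{-2(1-\varepsilon)n/H}\Big),$$
where $C_\varepsilon$ depends only on $\varepsilon$. We prove a lower bound of the same form, with $1+\varepsilon$ in place of $1-\varepsilon$, when $H/(MK)$ is large. The optimal budget therefore grows doubly logarithmically in $M$ and $K$, and we determine it with its leading constant. We also do so for the probability that at least one recommendation is wrong.

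## 1 Introduction

Suppose that a clinical trial must select one of $K$ treatments for each of $M$ groups of patients, and that it can enroll $n$ patients in total. Each group should receive its best treatment with probability at least $1-\delta$. The size of the trial depends on the complexity $H$, the sum of the inverse squared gaps between the treatments. Once $H$ is fixed, how much more does it cost to have many groups or many treatments?

This is the multi-bandit best arm identification problem of Gabillon et al. [11]. Their algorithm GapE, like UCB-E [3], is tuned with $H$. Their main theorem bounds its error by $2MKn\exp(-\frac{n-MK}{144H})$. Antos et al. [1] recently improved this to $2MKn\exp(-\frac{n-MK+1}{41H-36})$, which is to our knowledge the best multi-bandit bound of this type. For a single bandit, UGapE [10] has the constant 8 and the prefactor $2Kn$. The SAR algorithm [4] does not need $H$, but has the prefactor $2M^2K^2$ and may lose a factor $\log(MK)$ in the exponent. Some logarithmic loss is unavoidable when $H$ is unknown [5]. All these bounds require a budget of order at least $H\log(MK/\delta)$.

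More is known for a single bandit under a fixed confidence. Chen and Li [6] showed that a term $H\log\log K$ arises in the worst case. Chen et al. [7] refined it to a gap entropy and also treated the case of known complexity, and the gap-entropy conjecture has since been resolved [2] (see also [17]). These results hold up to constant factors and do not concern a hard budget shared by many bandits. The sharp fixed-budget exponent for two arms is given in [15].

In this paper, we show that the minimax budget is
$$(1+o(1))\,H\,\max\Big\{\log\frac{\log (2M)}{\delta},\ \frac12\log\frac{\log K}{\delta}\Big\}\tag{1}$$
as $\delta\to0$ and $H/(MK)\to\infty$, uniformly in $M$ and $K$. The upper bound comes from a new algorithm, Screen-and-Finish (SaF), which uses the same information as GapE. The analyses in [1, 4, 11] bound the probability that *some* bandit is wrong. We also determine the minimax budget for that criterion, and find $\log M$ in place of $\log\log M$. An algorithm attaining (1) must therefore keep working when some of the bandits have gone wrong.

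## 2 Problem Setup

We use the notation of [11]. There are $M\ge1$ bandits with $K\ge2$ arms each. Arm $k$ of bandit $m$ gives independent rewards from a distribution $\nu_{mk}$ on $[0,b]$ with mean $\mu_{mk}$. By rescaling, we take $b=1$. Each bandit has a unique best arm $k_m^*$, with mean $\mu_m^*$. The gaps and complexities are
$$\Delta_{mk}=\big|\max_{j\ne k}\mu_{mj}-\mu_{mk}\big|,\qquad H_{mk}=\Delta_{mk}^{-2},\qquad H_m=\sum_kH_{mk}.$$
Within a bandit, no arm has a larger $H_{mk}$ than the best arm. Let $\mathcal C_H$ be the class of problems with $\sum_mH_m\le H$. Since gaps are at most 1, we assume $H\ge MK$.

The forecaster knows $n$ and $H$, makes at most $n$ pulls, and recommends an arm $J_m(n)$ in each bandit. We consider the maximum and the joint probabilities of error,
$$\ell(n)=\max_m\mathbb P\big(J_m(n)\ne k_m^*\big),\qquad \ell_\cup(n)=\mathbb P\big(\exists m:J_m(n)\neq k_m^*\big).$$
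As in [11], our main target is $\ell(n)$. The bounds are stated with the function
$$\Phi(x)=\log(2M)\,e^{-x}+\log(K)\,e^{-2x}.$$

We use Hoeffding's bounds [12]. If $Z_s$ is the centered sum of $s$ rewards of an arm, then $\mathbb Ee^{\lambda Z_s}\le e^{\lambda^2s/8}$ and $\mathbb P(\max_{s\le t}Z_s\ge x)\le e^{-2x^2/t}$, and the same holds for $-Z_s$.

## 3 The Screen-and-Finish Algorithm

SaF has an accuracy parameter $\eta\le1/100$ such that $1/\eta$ is an integer. Set
$$a=(1-15\eta)\frac nH,\qquad\theta=\exp(-5\eta^{-4}).$$
If $n<H/\theta^2$, SaF returns arbitrary arms. Otherwise it uses a *grid* of sample sizes, which starts at $s_0=\lceil\theta n/(MK)\rceil$ and in which $s$ is followed by $s^+=\lfloor(1+\eta)s\rfloor$. Since $\theta n/(MK)\ge1/\theta$, we have
$$(1+\eta/2)s\le s^+\le(1+\eta)s,\qquad s_0\le2\theta n/(MK)\le\theta n/M .$$

Fig. 1 gives the algorithm, and Figs. 2 and 3 give its two subroutines. Every run of a subroutine draws its own samples and keeps its own counts $T_k$. Ties are broken by a fixed rule.

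> **Parameters:** $n$, $H$, $\eta$.
>
> **Initialize:** In each bandit, prepare copies $i=0,1,2,\dots$, where copy $i$ runs Screen$((i+1)a)$. Copy $i\ge1$ makes one pull after every $\eta^{-i}$ pulls of copy 0. As soon as a copy returns an arm, that arm is recommended and the bandit is *closed*.
>
> **for** each grid point $t\ge\theta n$ (the *cap*), in increasing order:
> 1. In each open bandit, advance copy 0 until the bandit closes or the next move of copy 0 would take a count above $t$.
> 2. Let $\mathcal A_t$ be the union of the shortlists of copy 0 in the open bandits.
> 3. If $t|\mathcal A_t|\le\eta n$, run Finish on these shortlists with the remaining budget, and stop.
>
> If the budget runs out before Finish is called, answer arbitrarily in the open bandits.

*Figure 1: The SaF algorithm.*

> **Notation:** $w(s)=\sqrt{\alpha/s}$, $N=\sum_kT_k$ and $T_{\max}=\max_kT_k$. The *window mean* $\tilde\mu_k(s)$ is the average of samples $\lfloor\eta s\rfloor+1,\dots,s$ of arm $k$. A *move* is one iteration of either loop below.
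>
> **Initialize:** Pull each arm $s_0$ times.
>
> **Index phase:** While $T_{\max}<\eta N$, take an arm maximizing $\tilde\mu_k(T_k)+w(T_k)$ and raise its count to the next grid point. In this phase the *shortlist* is $S=\{k:T_k\ge\eta^3T_{\max}\}$.
>
> **Race phase:** Keep $S$, and let $s$ be the first grid point that is at least $\max\{\eta^3T_{\max},\theta n/M\}$. While $|S|>1$:
> 1. Raise to $s$ every count in $S$ that is below $s$.
> 2. Delete from $S$ every $k$ with $\tilde\mu_k(s)\le\max_{j\in S}\tilde\mu_j(s)-w(s)$.
> 3. Replace the *level* $s$ by $s^+$.
>
> **Return** the arm in $S$.

*Figure 2: The subroutine Screen$(\alpha)$, which works on one bandit.*

> **Notation:** $r=\lceil\theta^2n\rceil$, $v(s)=\sqrt{a/(2s)}$, and $\hat\mu_k(s)$ is the average of the first $s$ samples of arm $k$. The index of arm $k$ is $U_k=\min_{r\le s\le T_k}(\hat\mu_k(s)+v(s))$.
>
> **Initialize:** For each list with one arm, recommend that arm and drop the list. Pull each remaining arm $r$ times.
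>
> **for** each stage $\tau=r,\dots,n$, and for each list in turn, repeat:
> 1. Within the list, let $j$ and $j'$ have the largest and second largest indices, and let $T'=\max_{k\ne j}T_k$.
> 2. If (2) holds, *record* $j$ and go to the next list.
> 3. Otherwise pull $j$ if $T_j<\sum_{k\ne j}T_k$, and pull $j'$ if not.
>
> **Return** the latest record of each list after stage $n$, or earlier if a pull is requested and no budget is left.

*Figure 3: The subroutine Finish.*

The test used in Finish is
$$U_j-U_{j'}\ \ge\ v(T_j)-v(T')+\sqrt{v(T_j)^2+v(T')^2}-\sqrt2\,v(\tau).\tag{2}$$

Screening discards all but a bounded number of arms, at a cost of about $aH_{mk}$ for each. Its index phase is UCB-E [3] with a stopping rule in the spirit of lil'UCB [13], and its second phase is a race [8]. The window means avoid a union bound over the arms. Only a few arms reach the start of a window that matters, and the samples inside the window played no part in selecting them.

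When $M\gg1/\delta$, screening may lose the best arm in many bandits. The remaining arms of such a bandit may be tied, and could then absorb the whole budget. The slow copies prevent this. They adapt the parallel simulation technique of [6].

Finish treats the few remaining arms, whose fluctuations no longer average out. Like LUCB [14] and UGapE [10], it samples a leader or a challenger until a tolerance is met. Its analysis controls the sum of the squared deviations of the arms, as in large-deviation analyses such as [16].

### 3.1 Theoretical Analysis

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $M$, $K$, $H$, $n$ and every problem in $\mathcal C_H$, SaF with $\eta=1/\lceil100/\varepsilon\rceil$ satisfies*
$$\ell(n)\le C_\varepsilon\Big(\log(2M)\,e^{-(1-\varepsilon)n/H}+\log(K)\,e^{-2(1-\varepsilon)n/H}\Big).$$

**Remark 1 (Analysis of the bound).** Compared with [11] and [1], the constants 144 and 41 become arbitrarily close to 1, the factor $n$ disappears, and $M$ and $K$ are replaced by their logarithms. Any fixed $\varepsilon$ already reduces the sufficient budget from order $H\log(MKH/\delta)$ to order $H\log(\log(2MK)/\delta)$. The constant $C_\varepsilon$ given by our proof is very large, so the theorem does not improve the numerical guarantees for small problems.

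**Remark 2 (The two terms).** Each logarithm counts the scales of sample size at which the best arm can be lost. The first term comes from comparing two arms that are both uncertain. The second comes from underestimating one arm among many, which has twice the exponent. In (1), the number of arms matters only when $\log K>\log^2(2M)/\delta$.

**Remark 3 (Comparison with the static allocation).** The benchmark in [11] knows all the gaps and pulls each arm in proportion to $H_{mk}$. The bound given there for it is $MKe^{-n/H}$. SaF comes arbitrarily close to this exponent while knowing only $H$.

*Proof of Theorem 1.* Throughout, $C$ denotes constants that depend only on $\eta$. Since $\Phi(x)\ge e^{-x}\log2$, the claim is trivial if $n<H/\theta^2$, so we assume the opposite. We use two lemmas, proved in Appendices A and B. In the first we omit the bandit index.

**Lemma 1.** *Consider a run of Screen$(\alpha)$ that makes at most $n$ pulls. There are an event $G$ and mutually independent variables $Y_1,\dots,Y_K\ge0$, all functions of the reward sequences of this run, with the following properties.*

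*(a) $\mathbb P(G^c)\le C_0\Phi((1-3\eta)\alpha)$, where $C_0$ depends only on $\eta$.*

*(b) $\mathbb Ee^{\lambda Y_k}\le1+16\lambda\eta^{-3}H_k$ for $0\le\lambda\le\eta^2/(2H_k)$. In particular $\mathbb EY_k\le16\eta^{-3}H_k$.*

*(c) On $G$, the best arm is in $S$ throughout the race phase. It is also in $S$ between moves of the index phase whenever $N\le T_{\max}/\theta$.*

*(d) On $G$, whenever all counts are at most $x\le\infty$, every set $B$ of arms satisfies*
$$\sum_{k\in B}T_k\le(1+6\eta)\alpha\sum_{k\in B}H_k+2\eta N+\frac{\eta n}M+4\eta^{-4}\sum_{k=1}^K\min(Y_k,x).$$

**Lemma 2.** *Suppose that each list given to Finish contains the best arm of its bandit, that their union $\mathcal A$ has at most $1/\theta$ arms, and that the budget $n'$ of Finish satisfies $a\sum_{\mathcal A}H_{mk}+\eta n\le n'\le n$. Then the probability that Finish returns any wrong arm is at most $Ce^{-(1-2\eta)a}$.*

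Write $G_{mi}$ and $Y^{(i)}_{mk}$ for the event and the variables of copy $i$ in bandit $m$. Let $N_m$ be the final number of pulls of copy 0 in that bandit, and put $p=C_0\Phi((1-3\eta)a)$. We may assume $p\le\eta/2$, since otherwise the theorem is trivial. Different copies are independent, and
$$\mathbb P(G_{mi}^c)\le p\,e^{-(1-3\eta)ia}\le2^{-i}p.\tag{3}$$

**Step 1.** We show that every cap is at most $\bar t=n\exp(-\eta^{-4})$.

Suppose that copy 0 of an open bandit is paused at the cap $t$. In the index phase, this means that $T_{\max}=t$. In the race phase, the first level was at most $t$, so all shortlisted arms have count $t$. In both cases each arm of $\mathcal A_t$ has count at least $\eta^3t$.

The grid points not exceeding $x$ sum to at most $3x/\eta$. An arm with final count $T$ therefore contributes at most $3\eta^{-4}T$ to $\sum_tt|\mathcal A_t|$, and this sum is at most $3\eta^{-4}n$. So at most $3\eta^{-5}$ caps fail the test $t|\mathcal A_t|\le\eta n$. Every cap is thus at most $(1+\eta)^{1+3\eta^{-5}}\theta n\le\bar t$.

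**Step 2.** We bound the probability that the following event fails:
$$\mathcal E=\Big\{\sum_{m,k}\min(Y^{(0)}_{mk},\bar t)\le2\eta^6n\Big\}\cap\Big\{\sum_mN_m\mathbf 1_{G_{m0}^c}<\theta n\Big\}.$$

At most $4\eta^{-8}$ arms have $H_{mk}>\eta^8H/4$. They contribute at most $4\eta^{-8}\bar t\le\eta^6n$ to the first sum. For the other arms, apply Lemma 1(b) with $\lambda=2\eta^{-6}/H$. By Chernoff's bound, their contribution exceeds $\eta^6n$ with probability at most $\exp(32\eta^{-9}-2n/H)\le Ce^{-a}$.

For the second sum, apply Lemma 1(d) to copy $i\ge1$, with all the arms and $x=\infty$. On $G_{mi}$, this copy makes at most
$$B_{mi}=2\Big((i+1)aH_m+\frac{\eta n}M+4\eta^{-4}\sum_kY^{(i)}_{mk}\Big)$$
pulls. The schedule of the copies then forces $N_m\le\eta^{-i}(B_{mi}+1)$. By Lemma 1(b), $\sum_m\mathbb E(B_{mi}+1)\le C(i+1)n$.

By (3), almost surely there is a first $i$ for which $G_{mi}$ holds. Since $B_{mi}$ is independent of copies $0,\dots,i-1$,
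$$\mathbb E\sum_mN_m\mathbf 1_{G_{m0}^c}\le\sum_{i\ge1}(p/\eta)^i\sum_m\mathbb E(B_{mi}+1)\le Cpn .$$
Markov's inequality now gives $\mathbb P(\mathcal E^c)\le C(p+e^{-a})$.

**Step 3.** We show that on $\mathcal E$, Finish is called and the hypotheses of Lemma 2 hold.

Sum Lemma 1(d), with $x=\bar t$, over the bandits in which $G_{m0}$ holds, and use $\mathcal E$ for the others. For every set $\mathcal B$ of bandit-arm pairs, the counts of the copies 0 satisfy
$$\sum_{\mathcal B}T_{mk}\le(1+6\eta)a\sum_{\mathcal B}H_{mk}+(3\eta+8\eta^2+\theta)n\le a\sum_{\mathcal B}H_{mk}+10\eta n.\tag{4}$$
The other copies make at most $\sum_{i\ge1}\eta^in\le2\eta n$ pulls. Screening thus uses at most $aH+12\eta n<n$ pulls, and by Step 1 it ends with a call to Finish at some cap $t$.

Let $\mathcal A=\mathcal A_t$. Then $|\mathcal A|\le\eta n/t\le1/\theta$, and the copies 0 have spent at most $t|\mathcal A|\le\eta n$ pulls on $\mathcal A$. Applying (4) to the complement of $\mathcal A$, we find that the remaining budget is at least
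$$n-a\Big(H-\sum_{\mathcal A}H_{mk}\Big)-13\eta n=a\sum_{\mathcal A}H_{mk}+2\eta n .$$
An open bandit has $N_m\ge t\ge\theta n$, so $G_{m0}$ holds on $\mathcal E$. It also has $N_m\le n\le T_{\max}/\theta$. By Lemma 1(c), its shortlist contains its best arm.

**Step 4.** Fix a bandit $m$. By Lemma 1(c) and Step 3, its recommendation can be wrong only if $\mathcal E$ fails, if some $G_{mi}$ fails, or if Finish errs under the hypotheses of Lemma 2. Finish uses fresh samples, so
$$\mathbb P(J_m(n)\ne k_m^*)\le C(p+e^{-a})+2p+Ce^{-(1-2\eta)a}\le C\,\Phi\big((1-18\eta)n/H\big).\tag{5}$$
Since $18\eta\le\varepsilon$, the theorem follows. $\square$

### 3.2 Extensions

**A matching lower bound.** Both terms of Theorem 1 are necessary for every forecaster.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $M$, $K$, $n$ and $H\ge MK/c_\varepsilon$, every forecaster satisfies*
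$$\sup_{\mathcal C_H}\ell(n)\ge c_\varepsilon\min\big\{1,\ \Phi\big((1+\varepsilon)n/H\big)\big\}.$$
*The supremum may be restricted to Bernoulli problems.*

The proof is in Appendix C. It uses small gaps around the mean $1/2$, which is the reason for the condition on $H$. The function $\Phi$ is within a factor 2 of the larger of its terms. Solving Theorems 1 and 2 for $n$ therefore shows that the smallest budget for which some forecaster has $\sup_{\mathcal C_H}\ell(n)\le\delta$ is given by (1).

**The joint probability of error.** The theorem of [11] also bounds $\ell_\cup(n)$. For this criterion the relevant function is $\Psi(x)=Me^{-x}+M\log(K)e^{-2x}$.

**Theorem 3.** *Theorems 1 and 2 remain true when $\ell$ is replaced by $\ell_\cup$ and $\Phi$ by $\Psi$. In the same limit as in (1), the minimax budget for $\ell_\cup(n)\le\delta$ is*
$$(1+o(1))\,H\max\Big\{\log\frac M\delta,\ \frac12\log\frac{M\log K}\delta\Big\}.$$

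For the upper bound, put $x=(1-18\eta)n/H$. By (5), $\ell_\cup(n)\le CM\Phi(x)$. If $Me^{-x}\ge1$, there is nothing to prove. Otherwise $\log(2M)\le1+x\le Ce^{\eta x}$, and so $\ell_\cup(n)\le C\Psi((1-19\eta)n/H)$. The lower bound is proved in Appendix C.

## 4 Conclusion

We determined, to first order and uniformly in the numbers of bandits and arms, the minimax budget of multi-bandit best arm identification with known complexity. Under the maximum probability of error, $M$ and $K$ enter only through iterated logarithms. Requiring all the recommendations to be right at once turns $\log\log M$ into $\log M$.

SaF was designed to reach these limits, and its constants make it unsuitable for practice. It remains open whether a simple index policy has the same guarantee, and what the corresponding law is for the variance-dependent complexity of GapE-V [11].

## A Proof of Lemma 1

We denote the best arm by $*$ and give each arm an infinite sequence of rewards. For a grid point $s$, let $F_s$ consist of the first $\lceil\theta^{-2}\rceil$ suboptimal arms to receive their $(\lfloor\eta s\rfloor+1)$-th pull when Screen runs without interruption. If fewer arms do so, $F_s$ contains all of them.

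Let $G$ be the event that, for all grid points $s\le n$ and all $j\in F_s$,
$$\tilde\mu_*(s)>\mu^*-(1-\eta)w(s),\tag{6}$$
$$\tilde\mu_j(s)<\mu^*+w(s),\tag{7}$$
$$\tilde\mu_j(s)<\tilde\mu_*(s)+w(s)\quad\text{if }s\ge\theta n/M.\tag{8}$$
Let $Y_k$ be the largest grid point $s$ with $|\tilde\mu_k(s)-\mu_k|>\eta\Delta_k$, or 0 if there is none. It depends only on the rewards of arm $k$.

**Part (a).** Fix $s$. The window has length $l\ge(1-\eta)s$, so (6) fails with probability at most $e^{-2(1-\eta)^3\alpha}$.

Let $j_i$ be the $i$-th member of $F_s$. The event $\{j_i=j\}$ is determined by the first $\lfloor\eta s\rfloor$ rewards of $j$ and the rewards of the other arms. The window of $j$ is therefore independent of the pair $(\mathbf 1\{j_i=j\},\tilde\mu_*(s))$. Summing over $j$, we see that (7) fails for $j_i$ with probability at most $e^{-2(1-\eta)\alpha}$. In the same way, for $\lambda\ge0$,
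$$\sum_j\mathbb E\big[\mathbf 1\{j_i=j\}e^{\lambda(\tilde\mu_j(s)-\tilde\mu_*(s))}\big]\le e^{\lambda^2/(8l)}\,\mathbb Ee^{\lambda(\mu^*-\tilde\mu_*(s))}\le e^{\lambda^2/(4l)}.$$
So (8) fails for $j_i$ with probability at most $e^{-lw(s)^2}\le e^{-(1-\eta)\alpha}$.

There are at most $C\log(MK)$ grid points up to $n$, and at most $C\log(2M)$ in $[\theta n/M,n]$. A union bound over $s$ and $i$ proves (a).

**Part (b).** Put $\sigma=H_k/\eta^2$. The deviation defining $Y_k$ has probability at most $2e^{-s/\sigma}$ at the grid point $s$, so $Y_k$ is almost surely finite. For $\lambda\le1/(2\sigma)$, we use $s\le2(s^+-s)/\eta$ and $s^+\le2s$ to get
$$\mathbb Ee^{\lambda Y_k}-1\le2\lambda\sum_sse^{-s/(2\sigma)}\le\frac{4\lambda}\eta\int_0^\infty e^{-x/(4\sigma)}dx=\frac{16\lambda\sigma}\eta .$$

**Part (c).** Consider a time between moves of the index phase, or at its end, with $N\le T_{\max}/\theta$. Let $j$ have the largest count. The claim is clear if $j=*$ or $T_j=s_0$.

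Otherwise write $T_j=s^+$. At most $N/(\eta s)\le\theta^{-2}$ arms have more than $\eta s$ pulls, so $j\in F_s$. Let $T$ be the count of the best arm when $j$ was selected at count $s$. By (6) and (7),
$$\mu^*+\eta w(T)<\tilde\mu_*(T)+w(T)\le\tilde\mu_j(s)+w(s)<\mu^*+2w(s).$$
Thus $T_*\ge T>\eta^2s/4\ge\eta^3s^+$, and the best arm is in $S$.

The index phase ends with $N\le T_{\max}/\eta$. So the best arm enters the race, and at most $\eta^{-4}$ arms do. At any level $s$, the arms that did not enter have at most $\eta^{-4}s$ pulls in total. Hence at most $\eta^{-4}+\eta^{-5}\le\theta^{-2}$ arms have more than $\eta s$ pulls. Every suboptimal arm in $S$ thus belongs to $F_s$, and (8) shows that the best arm is not deleted.

**Part (d).** Put $Y=\sum_k\min(Y_k,x)$. After the initialization, the count of an arm $k$ can be raised in four ways.

*Case 1. Index phase, $k\ne*$, from $s$ to $s^+$.* By (6), the index of $k$ exceeds $\mu^*$. So either $s\le Y_k$ or $w(s)>(1-\eta)\Delta_k$. Hence $s\le\min(Y_k,x)+\alpha H_k/(1-\eta)^2$.

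*Case 2. Index phase, $k=*$.* The old count is below $\eta N$, so the new count is at most $2\eta N$.

*Case 3. First level of the race.* The counts in $S$ are grid points no smaller than $\eta^3T_{\max}$. A pull is needed only if the level is the first grid point that is at least $\theta n/M$. The new count is then at most $2\theta n/M$.

*Case 4. A later level $s^+$ of the race.* The best arm and some suboptimal arm $j$ both survived level $s$, and we take $j=k$ if $k\ne*$. In either case $\Delta_j\ge\Delta_k\ge\Delta_*$. If $s>\max(Y_j,Y_*)$, then $w(s)>\tilde\mu_*(s)-\tilde\mu_j(s)\ge(1-2\eta)\Delta_k$. Hence $s\le Y+\alpha H_k/(1-2\eta)^2$.

Since $(1+\eta)/(1-2\eta)^2\le1+6\eta$, the four cases give
$$T_k\le s_0+(1+6\eta)\alpha H_k+2\min(Y_k,x)+2\eta N\,\mathbf 1\{k=*\}+2\Big(Y+\frac{\theta n}M\Big)\mathbf 1\{k\text{ enters the race}\}.$$
At most $\eta^{-4}$ arms enter the race, and $Ks_0+2\eta^{-4}\theta n/M\le\eta n/M$. Summing over $B$ proves (d). $\square$

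## B Proof of Lemma 2

Lists with one arm are answered correctly, so we ignore them. We omit bandit indices and write $h_k=aH_k$.

### Part 1. The deviations

Let $z_k=\max_{r\le s\le n}|\hat\mu_k(s)-\mu_k|/v(s)$. Since $n/r\le\theta^{-2}$, at most $C$ intervals of the form $[x,(1+\eta)x]$ cover $[r,n]$. The maximal inequality on each interval gives $\mathbb P(z_k>z)\le Ce^{-az^2/(1+\eta)}$. As $(1-2\eta)(1+\eta)<1$, it follows that $\mathbb Ee^{(1-2\eta)az_k^2}\le C$. There are at most $1/\theta$ arms and they are independent, so
$$\mathbb P\Big(\sum_{k\in\mathcal A}z_k^2>1\Big)\le Ce^{-(1-2\eta)a}.$$
From now on we assume $\sum_{\mathcal A}z_k^2\le1$, and we show that Finish makes no error. Since $v$ is decreasing,
$$\mu_k+(1-z_k)v(T_k)\le U_k\le\mu_k+(1+z_k)v(T_k).\tag{9}$$

### Part 2. Invariants and wrong records

The following facts hold in each list.

1. *In stage $\tau$, all counts are at most $\tau$.* If $T_j=\tau\ge T'$, the right side of (2) is nonpositive, so no pull is made. The arm $j'$ is pulled only if $T_{j'}\le T_j$. In particular, stage $r$ gives every list a record without any pull.
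2. *Every arm has $T_k\le1+\sum_{l\ne k}T_l$.* Indeed, an arm is pulled only when its count is at most the sum of the others.
3. *The second largest index never increases*, because no index does.

Suppose that $j\ne*$ is recorded in stage $\tau$. Put $y_0^2=z_j^2+z_*^2$ and $V=\sqrt{v(T_j)^2+v(T')^2}$, so that $V\ge\sqrt2v(\tau)$. By (9), $U_{j'}\ge U_*\ge\mu^*+(1-z_*)v(T')$. Combining this with (2), (9) and the Cauchy–Schwarz inequality gives
$$\Delta_j\le z_jv(T_j)+z_*v(T')-V+\sqrt2v(\tau)\le\sqrt2v(\tau)-(1-y_0)V\le y_0\sqrt{a/\tau}.$$
Therefore
$$h_*\ge h_j\ge\tau/y_0^2\ge\tau(2-y_0^2).\tag{10}$$
Since $h_j<n$, no record of stage $n$ is wrong. It remains to treat the case in which the budget runs out in some stage $\tau>r$.

### Part 3. The cost of one list

Fix a list with $L\ge2$ arms. Let $N$ be its final number of pulls, and let $h=\sum h_k$ and $y^2=\sum z_k^2$, with sums over the list. We claim that
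$$N<h+2\tau y^2+5Lr,\tag{11}$$
and that, if the latest record of the list is wrong,
$$N<h+2\tau(y^2-1)+5Lr.\tag{12}$$

These claims finish the proof. If any list is wrong, summing over the lists gives
$$n'<\sum_{\mathcal A}h_k+5|\mathcal A|r\le\sum_{\mathcal A}h_k+10\theta n\le n',$$
a contradiction.

A wrong latest record $j$ dates from stage $\tau$ or $\tau-1$. So (10) implies
$$2\tau\le h_*+h_j+2\tau(y_0^2-1)+4.\tag{13}$$
For $k\ne*$, put $t_k=T_k-1$ if $T_k>r$, and $t_k=0$ otherwise. Then $T_k\le t_k+r$. A positive $t_k$ is the count of arm $k$ just before its latest pull.

**Case 1. After the initialization, no suboptimal arm was pulled with an index below $\mu^*$.**

We use the final counts. By (9), $\sqrt{2t_k}\le(1+z_k)\sqrt{h_k}$ for $k\ne*$. Put $\Sigma=\sum_{k\ne*}t_k$. Since $h_k\le h_*$, the Minkowski and Cauchy–Schwarz inequalities give
$$\sqrt{2\Sigma}\le\sqrt{h-h_*}+y\sqrt{h_*}\le\sqrt{h(1+y^2)}.$$
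As $y\le1$, it follows that
$$h\ge\Sigma+\Sigma\,\frac{1-y^2}{1+y^2}\ge\Sigma+\min(\Sigma,\tau)-2\tau y^2 .$$
By facts 1 and 2, $T_*\le\min(\Sigma,\tau)+Lr$. Thus $N\le h+2\tau y^2+2Lr$, which proves (11).

For (12), note that every $k\ne*$ has $h_k\ge t_k/(1+z_k^2)\ge t_k-\tau z_k^2$. Sum this over $k\notin\{*,j\}$, and bound $T_*+T_j\le2\tau$ by (13). This gives $N\le h+2\tau(y^2-1)+Lr+4$.

**Case 2. Some suboptimal arm was pulled with an index below $\mu^*$.**

From that time on, the second largest index is below $\mu^*$, by fact 3. Since $U_*\ge\mu^*$, the best arm has the largest index.

We now evaluate all counts and indices, including the $t_k$, just before the last pull of a suboptimal arm. Write $T=T_*$. The sampling rule and facts 1 and 2 give
$$T-1\le\sum_{k\ne*}T_k\le T\le\tau,\qquad N\le2T+3 .$$
Together with (13), this proves (12).

For (11), note that (2) failed at this time. Its right side increases with the stage, so it also fails with the final value of $\tau$. Put $c=\sqrt{1+T'/T}$, so that $\sqrt{v(T)^2+v(T')^2}=c\,v(T')$. Using (9) for the best arm, we obtain
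$$\mu^*-U_{j'}\le z_*v(T)+(c-1)v(T')-\sqrt2v(\tau).$$
If $t_k>0$, arm $k$ had one of the two largest indices at its latest pull. By fact 3 and (9), $U_{j'}\le\mu_k+(1+z_k)v(t_k)$. Adding the two bounds and using $v(T')\le v(t_k)$, we get $\Delta_k\le(c+\xi_k)v(t_k)$, where
$$\xi_k=z_k+(z_*-\sqrt2q)\sqrt{\rho_k},\qquad\rho_k=t_k/T,\qquad q=\sqrt{T/\tau}.$$
In particular $c+\xi_k>0$. By the convexity of $x\mapsto x^{-2}$,
$$h_k\ge2T\rho_k\,(c^{-2}-2c^{-3}\xi_k),$$
and this is trivially true if $t_k=0$.

Choose $k'\ne*$ with $T_{k'}=T'$. Put $\omega_{k'}=2\rho_{k'}$, and $\omega_k=\rho_k$ for the other suboptimal arms. Since $h_*\ge h_{k'}$,
$$h\ge2Tc^{-2}\sum_{k\neq*}\omega_k-4Tc^{-3}\sum_{k\neq*}\omega_k\xi_k.\tag{14}$$
We have $Tc^2-Lr-1\le T\sum\omega_k\le Tc^2$. So the first term of (14) is at least $2T-2Lr-2$.

For the second term, put $W=\sum\omega_k\sqrt{\rho_k}$, which is at most $c^2$. Since $\omega_k\le2\rho_k\le(1+\rho_k)\sqrt{\rho_k}\le c^2\sqrt{\rho_k}$, we have $\sum\omega_k^2+W^2\le2c^2W$. The Cauchy–Schwarz inequality then gives
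$$\sum\omega_k\xi_k=\sum\omega_kz_k+Wz_*-\sqrt2qW\le\sqrt2\big(cy\sqrt W-qW\big)\le\frac{\sqrt2c^2y^2}{4q}.$$
As $T/q\le\tau$ and $c\ge1$, (14) yields $h\ge2T-2Lr-2-\sqrt2\tau y^2$. Hence $N\le h+2\tau y^2+2Lr+5$, which proves (11) because $Lr\ge2$. $\square$

## C Proof of the Lower Bounds

Set $\eta=\varepsilon/100$ and assume $H\ge32MK/\eta$. Fix a forecaster. Let $\delta$ be the supremum of its error, $\ell$ or $\ell_\cup$, over the Bernoulli problems in $\mathcal C_H$. We show that, if $\delta$ is below a threshold depending only on $\eta$, then
$$n\ge(1-20\eta)\frac H\kappa\log\frac\Gamma\delta\tag{15}$$
in each of four cases:

- (i) error $\ell$, with $\kappa=1$ and $\Gamma=\log(2M)$;
- (ii) error $\ell$, with $\kappa=2$ and $\Gamma=\log K$;
- (iii) error $\ell_\cup$, with $\kappa=1$ and $\Gamma=M$;
- (iv) error $\ell_\cup$, with $\kappa=2$ and $\Gamma=M\log K$.

Inequality (15) implies $\delta\ge\Gamma e^{-\kappa(1+\varepsilon)n/H}$. This proves Theorem 2 and the lower bound of Theorem 3.

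Our problems are built from *units*, each with a signed gap $d$ and the *weight* $2/(\kappa d^2)$.

- For $\kappa=1$, a unit consists of arms 1 and 2 of a bandit, with means $(1+d)/2$ and $(1-d)/2$.
- For $\kappa=2$, a unit is a single arm $k\ge2$, with mean $1/2-d$.

Outside the units, arm 1 of each bandit has mean $1/2$ and all other arms have mean 0. Thus arm 1 is best when all the units of its bandit have $d>0$. The arms of mean 0 and the bandits without units contribute at most $4MK\le\eta H$ to the complexity.

### Part 1. Bounded $M$ or $K$

Take one unit with $\kappa=1$, weight $(1-\eta)H$, and signed gap $\pm d$. Both problems are in $\mathcal C_H$. Relative to the problem with gap 0, their log-likelihood ratios are $\frac N2\log(1-d^2)\pm Z$. Here $N\le n$ is the number of pulls of the unit. Under gap 0, $Z$ is the final value of a centered martingale with increments of size at most $\operatorname{artanh}d$.

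The two error probabilities sum to at least the expectation of the smaller likelihood ratio. By Jensen's inequality,
$$\log\frac1{2\delta}\le-\frac n2\log(1-d^2)+\sqrt n\operatorname{artanh}d\le(1+2\eta)\frac nH+2\sqrt{\frac nH}.$$
Hence $\delta>0$, and $n\ge(1-4\eta)H\log(1/\delta)$ for small $\delta$.

Let $x_\eta$ be any constant depending only on $\eta$. For small $\delta$, the last bound gives (i) and (iii) when $M<x_\eta$. When $K<x_\eta$ and $\delta$ is small, (ii) follows from (i) and (iv) follows from (iii). We may therefore assume $M\ge x_\eta$ in (i) and (iii), and $K\ge x_\eta$ in (ii) and (iv).

### Part 2. Testing one unit at many scales

The next lemma is a version, with a sharp constant, of the argument over disjoint ranges of sample sizes used in [6, 7, 2]. The phenomenon goes back to Farrell [9].

**Lemma 3.** *Let $Q$ be an integer with $Q=1$ or $Q\ge(1+\log Q)/\eta^2$. Let $P_0,\dots,P_Q$ be laws of the experiment that differ only in the reward distributions of one unit, which is pulled $N$ times. Suppose that, for each arm of the unit, the Kullback–Leibler divergence of its distribution under $P_j$ relative to $P_0$ is at most $1/g_j$, where $g_j=Q^{j-1}g_1$. Let $A$ be an event with $P_0(A)\le\beta\le e^{-1/\eta^2}$ and $P_j(A)\ge1-\eta$ for all $j\ge1$. Then*
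$$\frac1Q\sum_{j=1}^Q\frac{E_jN}{g_j}\ge(1-6\eta)\log\frac Q\beta .$$

The distributions of the other arms may be random, with the same law under all the $P_j$. We count them as part of the history, so $A$ may depend on them.

*Proof.* Stop the history just before the unit would exceed $t\le\infty$ pulls. For any event $B$ determined by this history, the chain rule and the data-processing inequality (see [15, Lemma 1]) give
$$P_j(B)\log\frac1{P_0(B)}\le\frac{E_j\min(N,t)}{g_j}+\log2.\tag{16}$$
Put $\Lambda=\log(Q/\beta)$, $t_j=\Lambda g_j/\eta$ and $t_0=-1$. For $j\ge2$, (16) gives
$$P_j(A\cap\{N\le t_{j-1}\})\le\frac{\Lambda/(\eta Q)+\log2}{\log(1/\beta)}\le2\eta .$$
For $j=1$ this event is empty.

The events $A_j=A\cap\{t_{j-1}<N\le t_j\}$ are disjoint, so all but at most $\eta Q$ indices have $P_0(A_j)\le\beta/(\eta Q)$. Take such an index. If $E_jN\le\Lambda g_j$, Markov's inequality gives $P_j(A_j)\ge1-4\eta$. Then (16) with $t=\infty$ gives
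$$E_jN/g_j\ge(1-4\eta)\big(\Lambda-\log(1/\eta)\big)-\log2\ge(1-5\eta)\Lambda .$$
The same bound is trivial if $E_jN>\Lambda g_j$. Averaging over $j$ proves the lemma. $\square$

### Part 3. The random problem

Let $Q(x)$ be the largest integer $Q$ with $Q^Q\le x$. Choose $x_\eta$ so that, for all $x\ge x_\eta$, the value $Q(x)$ is admissible in Lemma 3 and
$$Q(x)\ge2\eta^{-4},\qquad\log Q(x)\ge(1-\eta)\log\log(2x),\qquad\eta^4x\ge x^{1-\eta}.$$
We place $Q^{Q-1}$ units in each of $M_0$ bandits, so that there are $D=M_0Q^{Q-1}$ units. The parameters, which include a number $R\ge1$, are as follows.

| Case | $\kappa$ | $Q$ | $M_0$ | Units per bandit | $D$ | $R$ |
|---|---|---|---|---|---|---|
| (ii) | 2 | $Q(K)$ | $1$ | $Q^{Q-1}$ | $Q^{Q-1}$ | $1$ |
| (iii) | 1 | $1$ | $M$ | $1$ | $M$ | $\eta^4M$ |
| (iv) | 2 | $Q(K)$ | $M$ | $Q^{Q-1}$ | $MQ^{Q-1}$ | $M$ |

In case (i) we instead take $Q=Q(M)$ and $R=1$, and place one unit in each of $M_0=D=Q^{Q-1}$ bandits. In all four cases $DQ\le MK$, $R\le M_0$, and $\log(QR)\ge(1-\eta)\log\Gamma$.

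Let $\pi_j\propto Q^{-j}$, for $1\le j\le Q$, be a probability vector. Set
$$\chi_j=\frac{(1-7\eta)H}{DQ\pi_j}\quad(1\le j\le Q),\qquad\chi_0=\frac{\eta H}R .$$
A unit of *type* $j\ge1$ has $d>0$ and weight $\chi_j$. A unit of type 0 has $d<0$ and weight $\chi_0$. Since $\pi_1\in[1/2,1]$, and $\pi_1=1$ when $Q=1$, in all cases
$$\chi_1\ge\frac H{2MK},\qquad\chi_Q\le\eta^3\chi_0=\frac{\eta^4H}R.\tag{17}$$

We draw the problem in two steps. First, the units receive independent types from $\pi$. Second, each of the $M_0$ bandits is *altered* independently with probability $\eta R/M_0\le\eta$. In an altered bandit, one uniformly chosen unit is changed to type 0.

For a unit $u$, let $G_u$ be the event that the first-step weights of the other units sum to at most $(1-6\eta)H$, and that at most $R$ of the other bandits are altered. This sum has mean at most $(1-7\eta)H$ and variance at most $\chi_QH\le\eta^4H^2$. The inequalities of Chebyshev and Markov give $\mathbb P(G_u)\ge1-2\eta$.

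On $G_u$ the problem belongs to $\mathcal C_H$. Its best arms are unique, and its complexity is bounded by the sum of the following terms, which is at most $H$.

- The units of positive type contribute at most $(1-6\eta+\eta^4)H$, since an alteration can only increase their gaps.
- There are at most $2R$ units of type 0. Together with arm 1 of their bandits, they contribute at most $4R\chi_0=4\eta H$.
- If $\kappa=2$, then $M_0=R$, and the arms 1 of the unaltered bandits with units contribute at most $R\chi_Q\le\eta^4H$.
- The remaining arms contribute at most $\eta H$.

For $j\ge1$, let $P_j^u$ be the law of the experiment given that $G_u$ holds, the bandit of $u$ is unaltered, and $u$ has type $j$. Let $P_0^u$ be the law given that $G_u$ holds and $u$ has type 0. The other units have the same joint distribution under all these laws.

By (17), every mean $\mu$ in a unit satisfies $(\mu-1/2)^2\le2/\chi_1\le\eta/8$. On this range the Bernoulli divergence is at most $2(\mu-\mu')^2/(1-\eta/2)$. Between types $j$ and 0, the means differ by at most $\frac\kappa2(1+\eta^{3/2})\sqrt{2/(\kappa\chi_j)}$. The divergence condition of Lemma 3 therefore holds with $g_j=\chi_j/((1+\eta)\kappa)$.

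### Part 4. Summing over the units

Put $\beta=2\delta/(\eta^2R)$, which is at most $e^{-1/\eta^2}$ for small $\delta$.

In cases (i) and (ii), let $A_u$ be the event that arm 1 is recommended in the bandit of $u$. Then $P_0^u(A_u)\le\delta\le\beta$ for every $u$.

In cases (iii) and (iv), let $A_u$ require in addition that all the other bandits are answered correctly. The events $\{u\text{ has type }0\}\cap G_u\cap A_u$ are disjoint, because $u$ is then the only unit of type 0 in the only wrong bandit. Each of them implies an error on a problem in $\mathcal C_H$. A unit has type 0 with probability $\eta R/D$, independently of $G_u$, so
$$\frac{\eta R}D(1-2\eta)\sum_uP_0^u(A_u)\le\delta .$$

Thus in every case at least $(1-\eta)D$ units have $P_0^u(A_u)\le\beta$. Also $P_j^u(A_u)\ge1-\delta\ge1-\eta$ for $j\ge1$. Let $N_u$ be the number of pulls of unit $u$. Applying Lemma 3 to these units and using the value of $\pi_j\chi_j$, we obtain
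$$n\ge\sum_u\mathbb EN_u\ge(1-2\eta)(1-\eta)\sum_u\sum_{j=1}^Q\pi_jE_j^uN_u\ge(1-18\eta)\frac H\kappa\log\frac Q\beta .$$
For small $\delta$, we have $\log(Q/\beta)\ge(1-\eta)\log(QR/\delta)\ge(1-\eta)^2\log(\Gamma/\delta)$. This proves (15). $\square$
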